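# Minimax Rates under Truncated R-Continuity with Applications to Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a zero of a maximal monotone operator can be approximated when its inverse is only truncately $R$-continuous at zero. Let the modulus be $ct^\alpha$ and let the least-norm solution have norm $a$. After $N$ resolvent evaluations with step $\gamma$, the smallest distance to the solution set that a randomized method can guarantee is
$$(1+o(1))\,c\Big(\frac{\alpha a\log N}{4\gamma N}\Big)^\alpha .$$
Tikhonov regularization attains this bound, so its logarithmic factor cannot be removed by any method. We also give bounds that match up to absolute constants for every modulus. For smooth convex minimization we find the optimal rates for the distance, the gradient and the function value. Under truncated $R$-Lipschitz continuity they are $N^{-2}$, $N^{-4}$ and $N^{-6}$.

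## 1 Introduction

We study the cost of solving
$$0\in Ax,\tag{1}$$
where $A$ is a maximal monotone operator on a real Hilbert space $H$. Let $S=A^{-1}(0)$ be nonempty, let $\tilde x$ be its least-norm element, and put $a=\|\tilde x\|$. Following Le [6], $A^{-1}$ is *truncately $R$-continuous* at zero with modulus $\rho$ if, for some $\sigma>0$,
$$A^{-1}(v)\cap a\mathbb B\subset S+\rho(\|v\|)\mathbb B\qquad\forall v\in\sigma\mathbb B.\tag{2}$$
Le proved that (2) always holds for some modulus, and that the Tikhonov point $x_\varepsilon=(A+\varepsilon Id)^{-1}(0)$ satisfies $d(x_\varepsilon,S)\le\rho(\varepsilon a)$. These estimates were used in [6] to compare regularization with a direct method.

Without the intersection with $a\mathbb B$, condition (2) is a classical error bound. It then gives rates for the proximal point algorithm, and these are linear when $\rho$ is linear [8, 11]. Optimal methods under untruncated growth conditions are found in [12, 16], and Halpern iterations under Hölder error bounds are studied in [1]. Closest to our setting are [7], which adds a contraction estimate to Le's bound, and [17], which finds the sharp exponents of the regularization error under a global Hölder error bound. The resulting iteration counts contain a logarithmic factor, and they are upper bounds for particular algorithms.

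The ball in (2) meets $S$ in a single point, and an algorithm may leave the ball at any step. We therefore ask: *what is the best accuracy that any method can guarantee from the truncated condition alone?* To our knowledge this question has not been considered. One might expect the logarithm to be removable. For the problem of finding a small gradient or residual, regularization also loses a logarithm [15], and better methods avoid it [5, 9].

We show that under (2) the logarithm is necessary. For power moduli we identify the leading constant, which is attained by using two regularization parameters in succession. For smooth convex functions with $\rho(t)=ct^\alpha$, the two estimates compared in [6, Example 2] give function values of order $N^{-2}$ and $(\log N/N)^{2+2\alpha}$. We prove that the optimal order is $N^{-2}(\log N/N)^{4\alpha}$ for $\alpha<1$ and $N^{-6}$ for $\alpha=1$.

The upper bounds combine the estimates of [6] with known methods. The main work lies in the lower bound. It uses the classical shifted maxima of affine functions and their smoothings [3, 13], and the idea of making such chains robust against randomization (see, e.g., [4, 19]). The new element is a chain with geometrically decreasing levels that conceals the hyperplane tangent to $a\mathbb B$ at $\tilde x$. To leading order, this chain reproduces the optimal contraction rates for strongly monotone and strongly convex problems [2, 16], although its whole domain lies close to the solution set.

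Section 2 contains the model and the tools. Section 3 treats maximal monotone operators, Section 4 treats smooth convex minimization, and Section 5 concludes.

## 2 Notations and preliminaries

The space $H$ is separable and infinite-dimensional, and $\mathbb B$ is its closed unit ball. For a closed convex set $C$ we write $I_C$, $\mathcal N_C$ and $\mathrm{proj}_C$ for its indicator function, normal cone and projection. We put $J_A=(Id+A)^{-1}$. A *modulus* is a non-decreasing function $\rho:\mathbb R^+\to\mathbb R^+$ with $\rho(0+)=\rho(0)=0$.

The notation $b_N\sim b_N'$ means that $b_N/b_N'\to1$. The notation $b_N\asymp b_N'$ means that, for all sufficiently large $N$, this ratio lies between two positive constants depending only on the exponent $\alpha$.

**Definition 1.** For $a,\sigma>0$, the class $\mathcal M(a,\sigma,\rho)$ consists of the maximal monotone operators with $S\neq\emptyset$ and $\|\tilde x\|=a$ that satisfy (2).

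**Definition 2.** An *$N$-step method* submits points $X_1,\dots,X_N\in H$ to an oracle and returns $\hat x=X_{N+1}$. Each $X_k$ is a measurable function of a random seed and of the earlier answers. The method may know $N$ and all parameters of the class. For the oracle $x\mapsto J_{\gamma A}x$, with $\gamma>0$ fixed, let
$$D_N=\inf\sup_{A}\ \mathbb E\,d(\hat x,S),\qquad R_N=\inf\sup_{A}\ \mathbb E\,\frac{\|\hat x-J_{\gamma A}\hat x\|}{\gamma},$$
where the infima run over $N$-step methods and the suprema over $\mathcal M(a,\sigma,\rho)$.

**Remark 1.** Replacing $A$ by $\frac\gamma aA(a\,\cdot)$ reduces everything to $a=\gamma=1$, with radius $\gamma\sigma/a$ and modulus $t\mapsto\rho(at/\gamma)/a$. We use this normalization in all lemmas and proofs.

The first lemma is a version of [6, Theorem 1].

**Lemma 1.** *Let $A\in\mathcal M(1,\sigma,\rho)$ and $0<s\le t\le\sigma$. Then*
$$\|x_s\|\le1,\qquad d(x_s,S)\le\rho(s),\qquad\|x_s-x_t\|\le3\sqrt{\rho(t)}.$$

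*Proof.* Since $-sx_s\in Ax_s$, monotonicity gives $\langle x_s,\tilde x-x_s\rangle\ge0$. Hence $\|x_s-\tilde x\|^2\le1-\|x_s\|^2$. This proves the first claim, and the second follows from (2). Moreover,
$$\|x_s-\tilde x\|^2\le2(1-\|x_s\|)\le2d(x_s,S)\le2\rho(s).$$
The same bound holds for $t$, and the triangle inequality gives the last claim. ∎

To compute $x_s$ we use the Peaceman–Rachford operator [10] for $A+s\,Id$.

**Lemma 2.** *For $0<s\le1$, let $U_s(x)=\frac1{1+s}(2J_A-Id)((1-s)x)$. Then*
$$\|U_s^kz-x_s\|\le e^{-2sk}\|z-x_s\|\qquad\forall z\in H.$$

*Proof.* We have $J_A((1-s)x_s)=x_s$, so $U_sx_s=x_s$. As $2J_A-Id$ is nonexpansive, $U_s$ has Lipschitz constant $(1-s)/(1+s)\le e^{-2s}$. ∎

We also need four known estimates. Each method below starts from an arbitrary point $z_0$ and uses $k\ge1$ oracle calls. A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz.

**Proposition 1.** *Let $A$ be maximal monotone with $S\ne\emptyset$, and let $g$ be an $\ell$-smooth convex function that attains its minimum.*

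*(i) Halpern's iteration for $2J_A-Id$ gives $\|z_k-J_Az_k\|\le d(z_0,S)/(k+1)$* [9].

*(ii) Nesterov's method gives $g(z_k)-\min g\le4\ell\,d(z_0,\operatorname{argmin}g)^2/k^2$* [14].

*(iii) The method OGM-G gives $\|\nabla g(z_k)\|^2\le4\ell\,(g(z_0)-\min g)/k^2$* [5].

*(iv) Suppose that $g$ is $q\ell$-strongly convex, $0<q<1$, with minimizer $z^*$. The method ITEM* [18, Theorem 3] *gives $\|z_k-z^*\|^2\le\|z_0-z^*\|^2/(1+qB_k)$, where $B_0=0$ and*
$$B_{k+1}=\frac{(1+q)B_k+2+2\sqrt{(1+B_k)(1+qB_k)}}{(1-q)^2}.$$

Those stated in $\mathbb R^d$ carry over to $H$ by restricting $g$ to the span of the iterates, their gradients and a minimizer. We need (iv) with a prefactor independent of $q$.

**Lemma 3.** *In Proposition 1(iv), $\|z_k-z^*\|\le2e^{-k\sqrt q}\|z_0-z^*\|$.*

*Proof.* Put $u_k=\sqrt{1+qB_k}$ and $v_k=\sqrt{q+qB_k}$. The recursion gives
$$(1-q)u_{k+1}=u_k+\sqrt q\,v_k,\qquad(1-q)\sqrt{qB_{k+1}}=v_k+\sqrt q\,u_k.$$
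Therefore $u_{k+1}+v_{k+1}\ge(u_k+v_k)/(1-\sqrt q)$, and so $2u_k\ge u_k+v_k\ge(1-\sqrt q)^{-k}$. ∎

Our hard operators have the following form.

**Lemma 4.** *Let $C\subset H$ be closed and convex, and let $\Theta\subset\mathbb R^m$ be compact and convex, both nonempty. Let $P:H\to\mathbb R^m$ be continuous and affine, and let $M$ be a skew-symmetric matrix. Then*
$$Ax=\mathcal N_C(x)+\Big\{\sum_i\theta_i\nabla P_i:\ \theta\in\Theta,\ P(x)-M\theta\in\mathcal N_\Theta(\theta)\Big\}$$
*is maximal monotone. Moreover, $p=J_Ax$ if and only if some multiplier $\theta\in\Theta$ satisfies*
$$p=\mathrm{proj}_C\Big(x-\sum_i\theta_i\nabla P_i\Big),\qquad P(p)-M\theta\in\mathcal N_\Theta(\theta).\tag{3}$$
*If $M=0$, then $A=\partial F$ with $F=I_C+\max_{\theta\in\Theta}\langle\theta,P(\cdot)\rangle$, and $F(p)=\langle\theta,P(p)\rangle$ in (3).*

*Proof.* Let $v\in Ax$ and $v'\in Ax'$ have multipliers $\theta$ and $\theta'$. By monotonicity of the two normal cones,
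$$\langle v-v',x-x'\rangle\ge\langle\theta-\theta',P(x)-P(x')\rangle\ge\langle\theta-\theta',M(\theta-\theta')\rangle=0.$$
Condition (3) restates $x-p\in Ap$. Define $p(\theta)$ by its first equation. By Brouwer's theorem, the map $\theta\mapsto\mathrm{proj}_\Theta(\theta+P(p(\theta))-M\theta)$ has a fixed point. Thus (3) is solvable for every $x$, and Minty's theorem gives maximality. If $M=0$, then $A\subset\partial F$, and maximality forces equality. ∎

## 3 Main result

All our lower bounds come from one construction. The case $\nu=1$ is used for monotone operators, and the case $\nu=2$ for convex functions.

**Proposition 2.** *Let $\nu\in\{1,2\}$, and let $N\ge1$ and $K>4N$ be integers. Suppose that the real numbers $n>1$, $s,\zeta>0$, $0<\beta\le\frac12$ and $\kappa\ge0$ satisfy*
$$4sn^\nu\le1-\beta,\qquad4\zeta(\zeta+\kappa)\le\beta(1-1/n)^{N+1}.\tag{4}$$
*For every $N$-step method with oracle $J_A$ and every $\pi\in(0,1)$, there is a maximal monotone operator $A$ with $\|\tilde x\|=1$ such that:*

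*(a) $d(x,S)\le\zeta+5\beta$ for all $x\in\operatorname{dom}A$;*

*(b) if $v\in Ax$ and $\|v\|<s$, then $\langle\tilde x,x\rangle\ge1$;*

*(c) with probability at least $\pi$, the output satisfies*
$$d(\hat x,S)\ge\Big(1-\frac{4N}K\Big)\zeta,\qquad\|\hat x-J_A\hat x\|\ge\frac{\zeta}{4K^\nu}.$$

*If $\nu=2$, then $A=\partial F$ with $\min F=0$, and the oracle may also return $F(J_Ax)$. In this case (b) improves to $\langle\tilde x,x\rangle\ge1+\kappa\,d(x,S)$, and (c) includes $F(J_A\hat x)\ge\zeta^2/(16K^2)$.*

*Proof.* **Step 1: the operator.** We use orthonormal vectors $e_0,\dots,e_{N+1},e_1',\dots,e_K'$, which are chosen in Step 4. The coordinates of $x\in H$ are
$$u=\langle x,e_0\rangle,\qquad w_i=\langle x,e_i\rangle,\qquad y_j=\langle x,e_j'\rangle.$$
Put $q=1-1/n$ and
$$\beta_i=\beta q^{i-1},\quad\tilde w_i=\sqrt{\frac{\beta_i}{2n}}\quad(1\le i\le N+1),\qquad\tilde y_j=h\Big(2-\frac jK\Big)\quad(1\le j\le K).$$
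Here $h>0$ is determined by $\sum_j\tilde y_j^2=\zeta^2$, so that $\zeta/2\le h\sqrt K\le\zeta$. Since $\tilde w_i^2=(\beta_i-q\beta_i)/2$, sums of the $\tilde w_i^2$ telescope. By (4) we can define $\tilde u>0$ by
$$\tilde u^2=1-\sum_i\tilde w_i^2-\zeta^2=1-\frac\beta2+\frac{\beta q^{N+1}}2-\zeta^2\ge1-\frac\beta2.$$
Let $\tilde x$ be the unit vector with coordinates $(\tilde u,\tilde w,\tilde y)$. Set $\tau=s/\tilde u$ and $\tau'=hK^{1-\nu}/2$. Then $\tilde u\ge1-\beta/2\ge3/4$, and (4) gives
$$4n^\nu\tau<1.\tag{5}$$

With the convention $Q_0=0$, define the affine functions
$$\begin{aligned}
Q_j(x)&=\tilde y_j-y_j &&(1\le j\le K),\\
P_i(x)&=\tilde u(\tilde u-u)+\sum_{l<i}\tilde w_l(\tilde w_l-w_l)+\beta_i\Big(1-\frac{w_i}{\tilde w_i}\Big)&&(1\le i\le N+1),\\
P_{N+2+l}(x)&=1-\langle\tilde x,x\rangle+\kappa\sqrt K\,Q_l(x)&&(0\le l\le K).
\end{aligned}$$
We call the indices $i>N+1$ of $P$ *terminal*, and put $\beta_i=0$ for them. If $\nu=2$, let $M=0$ and $M'=0$. If $\nu=1$, let
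$$M_{jl}=2n\,\beta_{\max(j,l)}\operatorname{sign}(j-l),\qquad M'_{jl}=\operatorname{sign}(j-l).$$
In both cases the terminal rows of $M$ vanish.

Let $A$ be the operator of Lemma 4 for the affine map $(P,Q)$, the matrix $M\oplus M'$, and the sets
$$C=\{x:\ u\ge\tilde u,\ w_i\ge-\delta,\ y_j\ge-\delta\ \ \forall i,j\},\qquad\Theta=\{(\theta,\xi)\ge0:\ |\theta|\le\tau,\ |\xi|\le\tau'\}.$$
Here $|\cdot|$ is the sum of the entries. The number $\delta>0$ is sufficiently small in terms of the numerical parameters. Neither $\delta$ nor the constants in the terms $O(\delta)$ below depend on the orthonormal vectors or on the method.

Write $\Phi=P(x)-M\theta$ and $\Psi=Q(x)-M'\xi$. A pair $(\theta,\xi)\in\Theta$ is a multiplier at $x$ exactly when
$$\langle\Phi,\theta\rangle=\tau\max_i\Phi_i^+,\qquad\langle\Psi,\xi\rangle=\tau'\max_j\Psi_j^+,\tag{6}$$
where $z^+=\max(z,0)$. In particular, $|\theta|<\tau$ implies $\Phi\le0$, and $|\xi|<\tau'$ implies $\Psi\le0$.

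**Step 2: properties (a) and (b).** The vectors $\nabla P_i$, $\nabla Q_j$ and the normals to $C$ all have nonpositive coordinates. Hence every $v\in Ax$ with multiplier $(\theta,\xi)$ satisfies
$$-\langle v,e_0\rangle\ge\tilde u|\theta|,\qquad-\langle v,e_j'\rangle\ge\xi_j.\tag{7}$$
It follows that
$$S=\{x\in C:\ P(x)\le0,\ Q(x)\le0\}.$$
This set contains $\tilde x$, and $P_{N+2}\le0$ places it in the half-space $\langle\tilde x,x\rangle\ge1$. So $\tilde x$ is its least-norm element. For $\nu=2$ we also get $\min F=0$.

Take $\delta\le\min_i\tilde w_i$ and $\delta\sqrt K\le\beta$. Given $x\in C$, increase $u$ by $4\beta$ and replace each $y_j$ by $\max(y_j,\tilde y_j)$. This moves $x$ by at most $\zeta+5\beta$. At the new point $Q\le0$, and every $P_i$ is at most
$$-3\beta+2\sum_l\tilde w_l^2+2\beta\le0.$$
This proves (a).

If $\|v\|<s$, then (7) gives $|\theta|<\tau$, so $\Phi\le0$. In particular $P_{N+2}(x)=\Phi_{N+2}\le0$, which is (b). If $\nu=2$, we even have $P(x)\le0$. Replacing each $y_j$ by $\max(y_j,\tilde y_j)$ then gives a point of $S$. The terminal inequalities yield
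$$\kappa\,d(x,S)\le\kappa\sqrt K\max_{0\le l\le K}Q_l(x)\le\langle\tilde x,x\rangle-1.$$

**Step 3: one query reveals at most one new index.** Fix $1\le k\le N+1$. Define $A_k$ like $A$, but keep only the constraints on $u$ and on $w_i,y_i$ for $i\le k$, the functions $P_i,Q_i$ for $i\le k$, and the corresponding principal submatrices. Thus $A_k$ involves only vectors of index at most $k$.

Call $x$ *$k$-small* if all its coordinates $w_i,y_i$ with $i\ge k$ have absolute value at most $\delta$. We claim that for such $x$,
$$J_Ax=J_{A_k}x,\quad\text{with the multiplier of }A_k\text{ extended by zeros.}\tag{8}$$

Let $p=J_{A_k}x$, and let $(\theta,\xi)$ be the extended multiplier. By (3), $p$ and $x$ have the same coordinates of index greater than $k$, and
$$w_k(p)=w_k(x)+\theta_k\beta_k/\tilde w_k,\qquad y_k(p)=y_k(x)+\xi_k.$$
So $p\in C$, and the first equation of (3) holds for $A$. By (6), it remains to check that $\Phi_j\le\Phi_k$ and $\Psi_j\le\Psi_k$ at $p$ for all $j>k$.

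We use $\beta_k^2/\tilde w_k^2=2n\beta_k$. For $k<j\le N+1$,
$$P_k(p)-P_j(p)\ge\beta_k-2n\beta_k\theta_k-\sum_{l=k}^{j-1}\tilde w_l^2-\beta_j-O(\delta),$$
and the sum equals $(\beta_k-\beta_j)/2$. For terminal $j$, the bounds $y_l(p)\ge-\delta$ and $\sqrt K\,\tilde y_l\le2\zeta$ give
$$P_k(p)-P_j(p)\ge\beta_k-2n\beta_k\theta_k-\frac{\beta_k-\beta q^{N+1}}2-\zeta^2-2\kappa\zeta-O(\delta).$$
By (4), $\zeta^2+2\kappa\zeta\le\beta q^{N+1}/2$. Hence, for every $j>k$,
$$P_k(p)-P_j(p)\ge\tfrac12(\beta_k-\beta_j)-2n\beta_k\theta_k-O(\delta).$$
If $\nu=1$, then
$$(M\theta)_j-(M\theta)_k=2n\beta_k\theta_k-2n(\beta_k-\beta_j)|\theta|.$$
If $\nu=2$, we use instead $\beta_k\le n(\beta_k-\beta_j)$ and $\theta_k\le\tau$. In both cases,
$$\Phi_k-\Phi_j\ge\tfrac12(\beta_k-\beta_j)(1-4n^\nu\tau)-O(\delta).$$
By (5), this is positive for small $\delta$.

Similarly, $Q_k(p)-Q_j(p)\ge h/K-\xi_k-2\delta$. If $\nu=1$, then $(M'\xi)_j-(M'\xi)_k=\xi_k$. If $\nu=2$, then $\xi_k\le h/(2K)$. In both cases $\Psi_k-\Psi_j\ge h/(2K)-2\delta>0$ for small $\delta$. This proves (8). For $\nu=2$, Lemma 4 shows that the oracles of $A$ and $A_k$ also return the same function value.

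**Step 4: choice of the vectors.** Fix an orthonormal sequence in $H$ and let $e_0$ be its first member. By Bessel's inequality, the scalar products of any random vector with this sequence tend to zero almost surely, hence in probability.

We choose the other vectors inductively while simulating the method. The query $X_1$ depends only on the seed. Suppose that $X_1,\dots,X_k$ and the vectors of index less than $k$ have been defined, where $k\le N+1$. Choose unused members $e_k,e_k'$ of the sequence whose scalar products with $X_1,\dots,X_k$ all lie in $[-\delta,\delta]$ with probability at least $1-(1-\pi)/K$. This choice is deterministic. If $k\le N$, answer $X_k$ with the oracle of $A_k$, which defines $X_{k+1}$. For $N+1<k\le K$, choose $e_k'$ in the same way against $X_1,\dots,X_{N+1}$.

With probability at least $\pi$, every $X_k$ is $k$-small. On this event, (8) shows that the simulation coincides with the run on $A$. In particular, $\hat x$ is $(N+1)$-small.

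**Step 5: property (c).** On $S$ we have $y_j\ge\tilde y_j$, and $\sum_{j\le N}\tilde y_j^2\le4N\zeta^2/K$. Therefore, for small $\delta$,
$$d(\hat x,S)\ge\zeta\sqrt{1-4N/K}-\delta\sqrt K\ge(1-4N/K)\zeta.$$
Let $p=J_A\hat x$. Since $K>N+1$, (8) gives $Q_K(p)\ge h-\delta>h/2\ge\tau'$. Hence $\Psi_K>0$, and so $|\xi|=\tau'$. By (7),
$$\|\hat x-p\|\ge\frac{\tau'}{\sqrt K}\ge\frac{\zeta}{4K^\nu}.$$
Finally, for $\nu=2$ we have $F(p)\ge\tau'Q_K(p)\ge h^2/(4K)\ge\zeta^2/(16K^2)$. ∎

Our first theorem requires no regularity of the modulus.

**Theorem 1.** *Let $\rho$ be any modulus, $0<r<a$ and $0<s\le\min\{\sigma,a/(16\gamma)\}$. Put*
$$\Lambda=\frac a{\gamma s}\log\frac ar.$$

*(i) If $\rho(s)\le r$ and $N\ge\Lambda/2$, then $D_N\le2r$ and $R_{2N}\le2r/(\gamma N)$.*

*(ii) If $\rho(s)\ge r$ and $1\le N\le\Lambda/32$, then $D_N\ge r/20$ and $R_N\ge r/(320\gamma N)$.*

*Proof.* (i) By Lemmas 1 and 2, $d(U_s^N0,S)\le e^{-2sN}+\rho(s)\le2r$. Another $N$ steps of Proposition 1(i) give the residual bound.

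(ii) First observe that the operator of Proposition 2 satisfies
$$A\in\mathcal M(1,\sigma,\rho)\quad\text{whenever}\quad\zeta+5\beta\le\rho(s).\tag{9}$$
Indeed, let $v\in Ax$ with $\|x\|\le1$. If $\|v\|<s$, then (b) forces $x=\tilde x$. Otherwise (a) gives $d(x,S)\le\rho(s)\le\rho(\|v\|)$.

Now take $\nu=1$, $n=1/(8s)\ge2$, $\beta=\zeta=r/10$, $\kappa=0$ and $K=8N$. We have
$$(1-1/n)^{N+1}\ge e^{-4N/n}=e^{-32sN}\ge r,$$
so (4) holds and (9) applies. The claim follows from (c) by letting $\pi\to1$. ∎

For power moduli we can identify the leading constant.

**Theorem 2.** *Let $\rho(t)=ct^\alpha$ with $c,\alpha>0$. As $N\to\infty$,*
$$D_N\sim c\Big(\frac{\alpha a\log N}{4\gamma N}\Big)^\alpha,\qquad R_N\asymp\frac{D_N}{\gamma N}.$$

*Proof.* Put $s_N=\alpha\log N/(4N)$ and fix $\omega\in(0,1)$.

For the upper bound, let $s=(1+\omega)s_N$, $t=s\log^2N$ and $N_1=\lceil N/\log N\rceil$. Return
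$$\hat x=U_s^{N-N_1}U_t^{N_1}0.$$
Since $2tN_1\ge\frac\alpha2\log^2N$, Lemmas 1 and 2 give
$$\|\hat x-x_s\|\le e^{-2s(N-N_1)}\big(e^{-2tN_1}+3\sqrt{\rho(t)}\big)=N^{-\alpha-\omega\alpha/2+o(1)}=o(\rho(s)).$$
Thus $D_N\le(1+o(1))(1+\omega)^\alpha\rho(s_N)$. Spending half of the calls on this method and half on Proposition 1(i) gives the upper bound on $R_N$.

For the lower bound, take $\nu=1$, $\kappa=0$ and
$$s=(1-\omega)s_N,\quad r=\rho(s),\quad\beta=\frac{\omega r}{10},\quad\zeta=(1-\omega)r,\quad n=\frac{1-\beta}{4s}.$$
Then
$$(1-1/n)^{N+1}=N^{-(1-\omega)\alpha+o(1)},\qquad4\zeta^2/\beta=N^{-\alpha+o(1)}.$$
So (4) holds for large $N$, and (9) applies. The choice $K=N^2$ gives $D_N\ge(1-4/N)(1-\omega)^{1+\alpha}\rho(s_N)$. The choice $K=8N$ gives $R_N\ge\zeta/(32N)$. Letting $\omega\to0$ completes the proof. ∎

**Remark 2.** In the original scale, the method above uses the regularization parameters $t/\gamma$ and $s/\gamma$. It therefore needs neither $a$ nor $c$. With a single parameter, the estimate $\rho(s)+e^{-2sN}$ gives only $2$ in place of $4$ in Theorem 2. The improvement comes from the square-root estimate of Lemma 1, which supplies half of the required digits at negligible cost.

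**Example 1.** Under (2), the proximal point algorithm has no uniform rate for $d(\cdot,S)$. Let $a=\gamma=1$ and take $s,r>0$ with $2r+s\le1$ and $\sqrt2\,r\le\rho(s)$. In two orthonormal coordinates $(u,w)$, and for $\tau>0$, put
$$C=\{u\le1,\ w\le r,\ u+w\ge1\},\qquad A=\partial(I_C-su+\tau w).$$
Then $S=\{u=1,\ w=0\}$, and $C$ lies within $\sqrt2\,r$ of $S$. At any point of $C$ with $u<1$, every element of $Ax$ has first coordinate at most $-s$. Hence $A\in\mathcal M(1,\sigma,\rho)$.

For $\tau=0$, the first proximal step from the origin gives $(1-r,r)$, and all later iterates have $w=r$. Passing to $\tau=r/(2N)$ moves the $N$-th iterate by at most $N\tau$. Its distance to $S$ is therefore at least $r/2$, however large $N$ is.

## 4 Application to convex optimization

Let $\mathcal F$ be the class of $L$-smooth convex functions $f:H\to\mathbb R$ with $\nabla f\in\mathcal M(a,\sigma,\rho)$. The oracle now returns $(f(x),\nabla f(x))$. As in Definition 2, let $D_N^*$, $G_N$ and $V_N$ be the minimax expected values over $\mathcal F$ of
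$$d(\hat x,S),\qquad\|\nabla f(\hat x)\|,\qquad f(\hat x)-\min f.$$
Smoothness implies $d(x,S)\ge\|\nabla f(x)\|/L$, which rules out superlinear moduli. We assume
$$\rho(t)=ct^\alpha,\qquad0<\alpha\le1,\qquad\rho(\sigma)\ge2\sigma/L.\tag{10}$$
In the lemmas and proofs we take $a=L=1$, by passing to $f(a\,\cdot)/(La^2)$. We write $g_s=f+\frac s2\|\cdot\|^2$, whose minimizer is $x_s$.

Smoothness offers a second way to approach $S$: one can enter the ball and apply (2) directly.

**Lemma 5.** *Let $f\in\mathcal F$, $0<s\le\min\{1,\sigma/2\}$ and $0<\omega\le1$. From a point $z$ with $\|z-x_s\|\le\omega\sqrt s/8$, one can compute in $\lceil s^{-1/2}\rceil$ calls a point $x$ with $d(x,S)\le\rho((1+\omega)s)$.*

*Proof.* The function $g_s$ is $2$-smooth. Proposition 1(ii) gives a point $x$ with $g_s(x)-g_s(x_s)\le\omega^2s^2/8$. For every $y$,
$$\|\nabla g_s(y)\|^2\le4\big(g_s(y)-g_s(x_s)\big).$$
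At $y=\tilde x$ this reads $g_s(\tilde x)-g_s(x_s)\ge s^2/4$. Thus $g_s(x)\le g_s(\tilde x)$, and $f(x)\ge f(\tilde x)$ implies $\|x\|\le1$. At $y=x$ it gives $\|\nabla g_s(x)\|\le\omega s$. Hence $\|\nabla f(x)\|\le(1+\omega)s$, and (2) applies. ∎

**Lemma 6.** *Assume (10). Let $N\ge5$, $0<s\le\sigma$, $r=\rho(s)\le\sigma$ and $\kappa=2s/r$. Suppose that $n,\beta,\zeta$ are as in Proposition 2 with $\nu=2$, and that $\zeta+5\beta\le r-s$. Then*
$$D_N^*\ge\Big(1-\frac4N\Big)\zeta,\qquad G_N\ge\frac{\zeta}{256N^2},\qquad V_N\ge\frac{\zeta^2}{1024N^2}.$$

*Proof.* For $A=\partial F$ as in Proposition 2, consider the Moreau envelope
$$f(x)=F(J_Ax)+\tfrac12\|x-J_Ax\|^2.$$
It is convex and $1$-smooth, with $\nabla f=Id-J_A$, solution set $S$ and minimum $0$. Its oracle can be simulated by that of Proposition 2. The three bounds therefore follow from (c), with $K=N^2$ or $K=8N$, once we show that $f\in\mathcal F$.

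Let $\|x\|\le1$, $p=J_Ax$ and $t=\|x-p\|\le\sigma$. Recall that $x-p\in Ap$, and note that $r\ge2s$ by (10). If $t<s$, then (b) gives $\kappa\,d(p,S)\le\langle\tilde x,p\rangle-1\le t$. Hence
$$d(x,S)\le t+\frac{rt}{2s}\le\frac{rt}s\le\rho(t).$$
If $s\le t\le\sigma$, then (a) gives $d(x,S)\le t+r-s$. This is at most $\rho(t)$, because the concave function $\rho(t)-t$ is at least $r-s$ at both ends of $[s,\sigma]$. ∎

**Theorem 3.** *Assume (10), and let $N\to\infty$.*

*(i) If $\alpha<1$ and $m=\min\{\alpha,1-\alpha\}$, then*
$$D_N^*\sim c\Big(\frac{La\,m^2\log^2N}{N^2}\Big)^\alpha.$$

*(ii) If $\alpha=1$, then*
$$D_N^*\asymp\frac{cLa\log^2(cL)}{N^2}.$$

*(iii) In both cases,*
$$G_N\asymp\frac{LD_N^*}{N^2},\qquad V_N\asymp\frac{L(D_N^*)^2}{N^2}.$$

*Proof.* (i) Put $s_N=(m\log N/N)^2$ and fix $\omega\in(0,1)$.

For the upper bound, let $s=(1+\omega)^2s_N$, $t=s\log^4N$ and $N_1=\lceil N/\log N\rceil$. Run $N_1$ steps of ITEM on $g_t$ from the origin. Since $N_1\sqrt t\ge m\log^2N$, Lemma 3 shows that the distance to $x_t$ is smaller than any negative power of $N$. By Lemma 1, the distance to $x_s$ is at most $N^{-\alpha+o(1)}$.

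Next run $N-N_1-\lceil s^{-1/2}\rceil=(1-o(1))N$ steps of ITEM on $g_s$. By Lemma 3 with $q=s/(1+s)$, the resulting point $z$ satisfies
$$\|z-x_s\|\le N^{-\alpha-(1+\omega)m+o(1)}.$$
If $\alpha\le\frac12$, this is $o(\rho(s))$, and we return $z$. If $\alpha>\frac12$, it is $o(\sqrt s)$, and we finish with Lemma 5. In both cases
$$D_N^*\le(1+o(1))(1+\omega)^{3\alpha}\rho(s_N).$$

For the lower bound, take
$$s=(1-\omega)^2s_N,\quad r=\rho(s),\quad\beta=\frac{\omega r}{10},\quad\zeta=(1-\omega)r,\quad n=\sqrt{\frac{1-\beta}{4s}}.$$
Here $r=N^{-2\alpha+o(1)}$ and $\kappa=2s/r=N^{-2(1-\alpha)+o(1)}$. Consequently,
$$(1-1/n)^{N+1}=N^{-2(1-\omega)m+o(1)},\qquad4\zeta(\zeta+\kappa)/\beta=N^{-2m+o(1)}.$$
Since also $s=o(r)$, Lemma 6 applies for large $N$. It gives $D_N^*\ge(1-4/N)(1-\omega)^{1+2\alpha}\rho(s_N)$. Now let $\omega\to0$.

(ii) After normalization, $c$ stands for $cL\ge2$. For small $s$, put $t_j=4^js$, and let $j_0$ be the last index with $t_{j_0}\le\min\{1,\sigma\}$. By Lemma 3, a number of calls bounded independently of $s$ gives a point within $\sqrt{ct_{j_0}}$ of $x_{t_{j_0}}$.

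By Lemma 1, a point within $\sqrt{ct_{j+1}}$ of $x_{t_{j+1}}$ is within $8\sqrt{ct_j}$ of $x_{t_j}$. Another $O(t_j^{-1/2})$ steps of ITEM reduce this distance to $\sqrt{ct_j}$. Summing over $j$, we get within $\sqrt{cs}$ of $x_s$ in $O(s^{-1/2})$ calls. A further $O(s^{-1/2}\log c)$ steps reduce the distance to $\sqrt s/8$, and Lemma 5 then gives $d(x,S)\le2cs$. For small $s$ the implied constants are absolute, which proves the upper bound.

For the lower bound, take
$$n=\frac{4N}{\log c},\quad s=\frac1{8n^2},\quad r=cs,\quad\beta=\frac r{20},\quad\zeta=\frac r{400}.$$
For large $N$ we have $n\ge2$ and $\zeta\le\kappa=2/c$. Therefore
$$4\zeta(\zeta+\kappa)\le\frac{16\zeta}c\le\frac\beta c=\beta e^{-4N/n}\le\beta(1-1/n)^{N+1}.$$
Also $\zeta+5\beta\le r/2\le r-s$, so Lemma 6 applies.

(iii) The lower bounds follow from Lemma 6 with the parameters above. For the upper bounds, let $k=\lfloor N/3\rfloor$. The deterministic methods of (i) and (ii) give, in $k$ calls, a point at distance $d=O(D_N^*)$ from $S$. From there, $k$ steps of Nesterov's method on $f$ itself give $f-\min f\le4d^2/k^2$. A further $k$ steps of OGM-G give $\|\nabla f\|\le4d/k^2$. ∎

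**Remark 3.** Example 2 of [6] weighs regularization against a direct application of Nesterov's method. Theorem 3 shows that, for every $\alpha\in(0,1]$, the optimal order is obtained by using both: first solve the regularized problem, then remove the regularization and continue. In the truncately $R$-Lipschitz case this gives
$$V_N\asymp\frac{c^2L^3a^2\log^4(cL)}{N^6}.$$

## 5 Conclusion

Truncated $R$-continuity gives no uniform rate for the distance of the proximal point iterates to the solution set, while Tikhonov regularization attains the best rate available to any randomized method. For resolvents, the logarithmic cost of solving the regularized problem is necessary for every modulus, and we have its exact constant for power moduli. For smooth convex functions the exact constant changes form at $\alpha=\frac12$, and at $\alpha=1$ the factor $\log N$ gives way to $\log(cL)$.

These are worst-case results without a bound on the dimension, and the hard instance depends on the method and on $N$. For residuals, gradients and function values, and for the distance in the smooth case $\alpha=1$, we have determined the order but not the leading constant.
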